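# The Price of Unrestricted Covariance in Testing Elliptical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Lopes showed that a goodness-of-fit test for elliptical models can hold its level in high dimensions with no assumptions on the covariance matrix. We study how much power such a guarantee must cost, even when the alternative is a single distribution known in advance. We construct a symmetric log-concave distribution on $\mathbb R^p$, at constant total variation distance from every centered elliptical law, against which any test valid for all covariance matrices needs $n\gtrsim\sqrt p$ observations. A bounded number suffices if the covariance matrix is specified, or if the null hypothesis is normality. Our main result shows that $\sqrt p$ is the exact worst-case order among symmetric log-concave alternatives at a small fixed distance. More generally, the order is $L/\sqrt p$ for alternatives whose sensitivity to rescaling is at most $L$, where $2\sqrt p\le L\le p$. A loss of order $\sqrt p$ also occurs against local alternatives when $p\asymp n$, under the radial conditions of Wang and Lopes. For alternatives with a density, the loss is bounded if the log-radius has Fisher information $O(p)$ under the null hypothesis.

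*Keywords: elliptical models, goodness-of-fit, high-dimensional statistics, power envelope, sample complexity*

## 1 Introduction

A centered elliptical law on $\mathbb R^p$ is the distribution of $\xi\Sigma^{1/2}\theta$, where $\Sigma$ is positive semidefinite, $\theta$ is uniform on the unit sphere, and $\xi\ge0$ is independent of $\theta$. Write $\mathscr E$ for the class of these laws. Wang and Lopes (2024) proposed a kurtosis test for this model and proved that it is asymptotically valid when $p\asymp n$. Their theorem places moment conditions on $\xi$ and leaves $\Sigma$ unrestricted.

Later tests compare marginal kurtoses (Wu et al., 2026) or measure dependence between radius and direction (Zhang and Feng, 2026). These papers prove power against particular kinds of departure. They do not say what is achievable by an arbitrary test that is valid for every $\Sigma$.

To isolate the cost of that requirement, we tell the statistician the alternative. Given i.i.d. observations from $P$, consider
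$$\mathsf H_0:P\in\mathscr P\qquad\text{versus}\qquad \mathsf H_1:P=Q .$$
Let $N(Q,\mathscr P)$ be the smallest sample size at which some test has level $0.05$ on all of $\mathscr P$ and power $0.9$ against $Q$. If $H$ is the Hellinger distance, then a two-point comparison gives $N(Q,\mathscr P)\gtrsim H(Q,\mathscr P)^{-2}$. In two cases there is a dimension-free converse. Let $\mathscr E_\Sigma$ consist of the elliptical laws with a given nonsingular $\Sigma$, and let $\mathscr N$ consist of all centered normal laws. For every $Q$ with a density,
$$N(Q,\mathscr E_\Sigma)\lesssim H(Q,\mathscr E)^{-2}\qquad\text{and}\qquad N(Q,\mathscr N)\lesssim H(Q,\mathscr N)^{-2}.\tag{1}$$
The first bound is classical. The second rests on dimension-free stability of the Kac–Bernstein theorem, a phenomenon established for pure bosonic states by Yaghubi Rad et al. (2026) and Briët et al. (2026). Both are proved in Appendix D.

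Thus an unknown radial law alone costs at most a constant factor, and so does an unknown covariance matrix in the normal model. We show that an unknown covariance matrix in the elliptical model can cost a factor $\sqrt p$ (Theorems 1 and 3). This gives a precise form to the heuristic remark of Wang and Lopes that normality should be easier to reject than ellipticity. Our main result is a matching upper bound at fixed distance (Theorem 2). It applies to every alternative that satisfies one smoothness condition in the radial direction, with no moment or independence assumptions.

The construction borrows a known fact: dense linear dependence on $p$ covariates cannot be detected from $o(\sqrt p)$ observations (Ingster, Tsybakov and Verzelen, 2010; Kong and Valiant, 2018). Here that dependence is placed in the null hypothesis. The conclusion is related in spirit to the result of Shah and Peters (2020) on conditional independence, although ellipticity has a finite threshold in our setting.

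The obstacle to the upper bound is that $\sqrt p$ observations are far too few to estimate $\Sigma$. Even with $Q$ known, the remaining uncertainty about $\Sigma$ moves the log-radius by about $(np)^{-1/2}$. Treating this as an error term gives the square of the correct sample size. We instead cancel it with a U-statistic built on great circles.

The upper bounds assert the existence of tests tailored to $Q$. They describe the power envelope and do not provide an omnibus procedure.

**Notation and conventions.** Throughout, $p\ge2$. The constants $c,C$, and those in $\lesssim$ and $O(\cdot)$, are absolute. Norms and inner products are Euclidean for vectors and Frobenius for matrices. We write $P^n$ for a product measure, $\mathrm{TV}$ for total variation distance, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\rho=1-H^2/2$ for the affinity. The distance to a class is the infimum over its members. A nonzero vector $x$ has direction $u=x/\|x\|$ and log-radius $y=\log\|x\|$.

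## 2 Method

### 2.1 The alternatives

Let $r$ be an integer with $4\le r\le p/3$. Let $s$ consist of the first $p$ coordinates of a uniform point on the sphere of radius $\sqrt{p+r}$ in $\mathbb R^{p+r}$. Then $s$ is elliptical with $\Sigma=I$ and
$$\xi^2\sim(p+r)\,\mathrm{Beta}(p/2,r/2).$$
The case $r=4$ is null model (iii) in the simulations of Wang and Lopes. Let $\mathscr B_r$ be the class of elliptical laws with this radial law and arbitrary nonsingular $\Sigma$.

Define $Q_r$ by replacing the first $r$ coordinates of $s$ with independent standard normal variables. Its density at $(z,w)\in\mathbb R^r\times\mathbb R^{p-r}$ is proportional to
$$e^{-\|z\|^2/2}\,(p+r-\|w\|^2)_+^{\,r-1}.$$
So $Q_r$ is symmetric and log-concave, with identity covariance matrix.

### 2.2 The statistic

Let $f(u,y)$ be a smooth function that has mean zero over the sphere for each $y$, and suppose that
$$|f|\le1,\qquad|\partial_yf|\le\ell,\qquad|\partial_y^2f|\le\ell^2.\tag{2}$$
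Let $\omega\in[0,\pi]$ be distributed as the angle between two independent uniform directions. For orthonormal $u,v$, put $u_\phi=u\cos\phi+v\sin\phi$ and
$$\Delta(u,v,y)=f(u,y)-\mathbf E_\omega f(u_\omega,y),\qquad\Psi(u,v,y)=\mathbf E_\omega\int_0^\omega f(u_\phi,y)\,d\phi .$$
Given observations $x,x'$ with directions $u,u'$, let $v$ be the normalized component of $u'$ orthogonal to $u$. Define
$$h(x,x')=\Delta(u,v,y)-\langle u,u'\rangle\,\partial_y\Psi(u,v,y),\qquad U_m=\frac1{m^2}\sum_{i=1}^m\sum_{j=m+1}^{2m}h(x_i,x_j).\tag{3}$$

The term $\Delta$ measures dependence between direction and radius. Such dependence also arises under the null hypothesis when $\Sigma$ is not a multiple of $I$, because the radius drifts as $u$ turns toward $v$. The inner product $\langle u,u'\rangle$ is a noisy measurement of this drift, and the second term of $h$ removes it.

## 3 Theory

**Assumption 1.** The law $Q$ has a density, and if $x\sim Q$, then the laws of $x$ and $e^tx$ are within total variation distance $L|t|$ for all real $t$.

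**Examples.** The assumption is unaffected by invertible linear maps.

- If the density $q$ is nonincreasing along rays from the origin, then $L=p$ is admissible, because the density of $e^tx$ is at least $e^{-pt}q$ for $t>0$. This covers all symmetric log-concave densities.
- If $x$ is an invertible linear image of a vector with i.i.d. entries whose Fisher information for scale is $J_0$, then $L=\sqrt{pJ_0}/2$ is admissible. This covers the simulated alternatives of Wang and Lopes that have a nonzero normal component.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that, for $4\le r\le p/3$:*

*(a) $Q_r$ satisfies Assumption 1 with $L=p/\sqrt r$.*

*(b) $\mathrm{TV}(Q_r,\mathscr E)\ge\varepsilon_0$.*

*(c) Every test on $n$ observations with level $\alpha$ on $\mathscr B_r$ has power at most $\alpha+Cn\sqrt{r/p}$ against $Q_r$.*

The next theorem is our main result.

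**Theorem 2.** *If Assumption 1 holds and $d=\mathrm{TV}(Q,\mathscr E)>0$, then*
$$N(Q,\mathscr E)\le\frac C{d^2}\Big(1+\frac L{\sqrt p}\Big)\Big(1+\frac L{pd}\Big)^2 .$$

Taking $r=\max\{4,\lceil p^2/L^2\rceil\}$ in Theorem 1 gives the following.

**Corollary 1.** *Let $p\ge12$, $2\sqrt p\le L\le p$ and $0<\varepsilon\le\varepsilon_0$. Over all $Q$ that satisfy Assumption 1 and $\mathrm{TV}(Q,\mathscr E)\ge\varepsilon$,*
$$c\,\frac L{\sqrt p}\ \le\ \sup_QN(Q,\mathscr E)\ \le\ \frac C{\varepsilon^4}\,\frac L{\sqrt p}.$$
*The same bounds hold with $L=p$ if $Q$ ranges over symmetric log-concave densities with $\mathrm{TV}(Q,\mathscr E)\ge\varepsilon$.*

**Remarks.** By (1), $N(Q_r,\mathscr E_\Sigma)$ and $N(Q_r,\mathscr N)$ are bounded by an absolute constant. In Theorem 1(c) the radial law is known, so the loss comes from $\Sigma$ alone. In Theorem 2 the level holds in finite samples for every radial law and every $\Sigma$, including singular ones. We do not claim that the dependence on $d$ is optimal. We also do not know whether $\sqrt p$ remains the worst case when $L\gg p$.

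## 4 The proportional regime

Suppose $p\asymp n$. If $L\lesssim\sqrt p$ and $\sqrt n\,d\to\infty$, then Theorem 2 gives $N(Q,\mathscr E)=o(n)$, so a consistent test exists. Without radial smoothness, the loss of order $\sqrt p$ returns.

**Theorem 3.** *Let $p\asymp n$, and let $\delta_n\in(0,1)$ satisfy $n\delta_n=o(\sqrt p)$. Let $\mathscr P_n$ consist of the elliptical laws with arbitrary nonsingular $\Sigma$ for which $\xi^2$ equals $p$ with probability $\delta_n$ and is otherwise drawn from $\chi^2_p$. There are laws $Q^{(n)}$ with densities such that*
$$H^2(Q^{(n)},\mathscr E)\ge\delta_n/10,$$
*and every sequence of tests with level $\alpha+o(1)$ on $\mathscr P_n$ has power at most $\alpha+o(1)$ against $Q^{(n)}$.*

**Remarks.** This radial law meets the conditions of Wang and Lopes, with their parameter $\tau=2$. Hence Theorem 3 applies to every test that shares their guarantee. With $\delta_n=\sqrt p/(n\log n)$, all such tests are asymptotically powerless. Yet (1) shows that order $\sqrt n\log n$ observations suffice to reject normality, or ellipticity with any specified nonsingular $\Sigma$.

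The loss can be avoided by restricting the radial law. Let $\mathscr E(J)$ consist of the elliptical laws, with arbitrary $\Sigma$, for which $\log\xi$ has Fisher information for location at most $J$.

**Theorem 4.** *For every $J>0$ and every $Q$ with a density,*
$$\frac c{H^2(Q,\mathscr E(J))}\le N(Q,\mathscr E(J))\le\frac{C(1+J/p)}{H^2(Q,\mathscr E(J))}.$$

**Remarks.** Every normal scale mixture, including the multivariate $t$, lies in $\mathscr E(2p)$. The Gamma, Beta-Prime and Log-Normal examples of Wang and Lopes also have $J$ of order $p$. The condition $J\lesssim p$ is necessary for a bounded loss as $p\to\infty$. Indeed, (7) below gives $\mathscr B_r\subset\mathscr E(6p^2/r)$ for $r\ge8$. So for $J/p$ large, Theorem 1 forces a factor of order at least $\min\{J/p,\,p\}^{1/2}$.

# Supplementary Material

Appendix A collects elementary facts. The lower bounds are proved in Appendix B and the upper bounds in Appendix C. Appendix D contains background results.

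## A Preliminaries

We have $1-\rho\le\mathrm{TV}\le H$ and $H^2(P^k,Q^k)\le kH^2(P,Q)$. The function $H^2$ is jointly convex and does not increase under random maps. It is lower semicontinuous under vague convergence of finite measures. In a one-parameter family with Fisher information at most $J$, a step of size $t$ moves the law by at most $\sqrt J|t|/2$ in $H$.

If $\theta$ is uniform on the unit sphere of $\mathbb R^k$ and $A$ is symmetric, then
$$\operatorname{var}(\theta^\top A\theta)=\frac2{k(k+2)}\Big(\operatorname{tr}A^2-\frac{(\operatorname{tr}A)^2}k\Big).\tag{4}$$
Pinsker's inequality gives
$$\mathrm{TV}(N(\mu,\Gamma),N(0,I))\lesssim\|\mu\|+\|\Gamma-I\|.\tag{5}$$
By the Hoeffding decomposition, the average of any kernel $g$ over the $m^2$ pairs in (3) has variance at most
$$\frac{\|\mathbf E(g|x)\|_{L^2}^2+\|\mathbf E(g|x')\|_{L^2}^2}m+\frac{\|g\|_{L^2}^2}{m^2}.\tag{6}$$
If $T\sim\mathrm{Beta}(a,b)$ with $b>2$, then $\frac12\log T$ has Fisher information for location
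$$4(b-1)\,\mathbf E\frac T{(1-T)^2}=\frac{4a(a+b-1)}{b-2}.\tag{7}$$

## B Lower bounds

### B.1 Proof of Theorem 1

Put $R=p+r$ and $k=p-r$. Write $s=(s',s'')\in\mathbb R^r\times\mathbb R^k$.

*Part (a).* We have $\|s''\|^2/R\sim\mathrm{Beta}(k/2,r)$. By (7), the Fisher information of $Q_r$ for scale is
$$2r+\frac{(p-r)(p+r-2)}{r-2}\le\frac{4p^2}r,$$
which gives the claim.

*Part (b).* Suppose $P\in\mathscr E$ and $\mathrm{TV}(P,Q_r)\le\varepsilon\le1/4$. Then the matrix $\Sigma$ of $P$ is nonsingular. Let $X_1$ be the last $k$ coordinates of $x$, and let $X_2$ be the first $k$. Under $P$, some invertible linear image of $X_2$ has the same law as $X_1$. Hence there is a positive definite $B$ such that, under $Q_r$, the laws of
$$Y_1=\|X_1\|^2\qquad\text{and}\qquad Y_2=X_2^\top BX_2$$
are within total variation distance $2\varepsilon$. Denote their means by $\mu_i$ and their standard deviations by $\sigma_i$.

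By (4), a quadratic form with trace $\tau$ in $j$ coordinates of $s$ has variance at least $2\tau^2(R-j)/\{(R+2)j\}$, with equality for multiples of the identity. Therefore
$$\frac{\sigma_1^2}{\mu_1^2}=\frac{4r}{(R+2)(R-2r)}\le1 .$$
The vector $X_2$ consists of $r$ normal variables and $R-3r$ coordinates of $s$. Let $\tau_1,\tau_2$ be the traces of the corresponding diagonal blocks of $B$. The two diagonal terms and the cross term of $Y_2$ are uncorrelated, so
$$\sigma_2^2\ge\frac{2\tau_1^2}r+\frac{6r\tau_2^2}{(R+2)(R-3r)} .$$
Since $\mu_2=\tau_1+\tau_2$ and $3r\le R+2$, the Cauchy–Schwarz inequality yields
$$\frac{\sigma_2^2}{\mu_2^2}\ge\frac{6r}{3r^2+(R+2)(R-3r)}\ge\frac32\,\frac{\sigma_1^2}{\mu_1^2}.\tag{8}$$

Now couple $Y_1$ and $Y_2$ so that they agree off an event $F$ of probability at most $2\varepsilon$. Put $\bar Y_i=Y_i-\mu_i$ and $\sigma=\max(\sigma_1,\sigma_2)$. Lemma D.1(iv) gives $\|\bar Y_i1_F\|_{L^2}\lesssim\varepsilon^{1/4}\sigma$. The variable $\bar Y_1-\bar Y_2$ has mean zero and equals $\mu_2-\mu_1$ off $F$. It follows that $|\mu_1-\mu_2|\lesssim\varepsilon^{1/4}\sigma$, and then that
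$$|\sigma_1-\sigma_2|\le\|\bar Y_1-\bar Y_2\|_{L^2}\lesssim\varepsilon^{1/4}\sigma .$$
Because $\sigma_1\le\mu_1$, this contradicts (8) when $\varepsilon$ is below an absolute constant.

*Part (c).* Let $W$ be an $r\times k$ matrix with i.i.d. $N(0,1/k)$ entries. For $\eta>0$ and fixed $W$, let $P_W$ be the law of $(\eta s'+Ws'',s'')$. This is an invertible linear image of $s$, so $P_W\in\mathscr B_r$.

Consider the mixture $\mathbf E_WP_W^n$, and condition on $s_1,\dots,s_n$. The first $r$ columns of the data matrix are then independent normal vectors with covariance matrix $\Gamma$, where $\Gamma_{ij}=\langle s_i'',s_j''\rangle/k$. Their means are proportional to $\eta$. Under $Q_r^n$ these columns are standard normal.

We have $\mathbf E\Gamma_{ij}^2=1/k$ for $i\ne j$, and $\mathbf E(\Gamma_{ii}-1)^2=\sigma_1^2/\mu_1^2\le1/k$. So (5) gives
$$\mathrm{TV}(Q_r^n,\mathbf E_WP_W^n)\lesssim\eta\sqrt{nr}+n\sqrt{r/k}.$$
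Let $\eta\to0$. ∎

### B.2 Proof of Theorem 3

Fix $n$ and $p$, and write $\delta=\delta_n$. Let $s$ be uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$, and let $z\sim N(0,1)$ be independent of $s$. Define
$$Q_\eta=(1-\delta)N(0,I)+\delta\,\mathrm{law}(s+\eta ze_1).$$
We take $Q^{(n)}=Q_\eta$ for a sufficiently small $\eta=\eta_n$.

*Power.* Let $w=(0,w')$ with $w'\sim N(0,I_{p-1}/(p-1))$. Let $P_w\in\mathscr P_n$ be the image under $I+\eta e_1w^\top$ of the member of $\mathscr P_n$ with $\Sigma=I$. Condition on which observations come from the sphere, and let $K$ be their number.

For each $w$, the law of the other observations tends to the standard normal law in total variation as $\eta\to0$. Given the points on the sphere, their inner products with $w$ are jointly normal. As in B.1, the covariance matrix $\Gamma$ satisfies $\mathbf E(\|\Gamma-I\|\mid K)\lesssim K/\sqrt p$. Hence
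$$\limsup_{\eta\to0}\mathrm{TV}(Q_\eta^n,\mathbf E_wP_w^n)\lesssim n\delta/\sqrt p,$$
and the right side tends to zero with $n$.

*Distance.* It suffices to consider elliptical laws $P$ with nonsingular $\Sigma$. Put $v=(e_1+e_2)/\sqrt2$. Such a law is invariant under the reflection along $v$ that is orthogonal for $\Sigma^{-1}$. This reflection has the form
$$Tx=x-2\langle v+\eta a,x\rangle v,\qquad a\perp v .$$
Thus $H(Q_\eta,TQ_\eta)\le2H(Q_\eta,P)$. Also $|\det T|=1$ and
$$\|Tx\|^2-\|x\|^2=4\eta\langle a,x\rangle\langle v+\eta a,x\rangle.\tag{9}$$

Take any sequence $\eta\to0$, with $a$ depending on $\eta$. Push $Q_\eta$ and $TQ_\eta$ forward by
$$x\mapsto\big(x,(\|x\|^2-p)/(2\eta)\big).$$
The normal components tend vaguely to zero, since their densities are bounded and the preimage of a compact set has vanishing volume. The image of $Q_\eta$ therefore tends to $\delta\,\mathrm{law}(s,s_1z)$, where subscripts now denote coordinates. After passing to a subsequence, there are two cases for $TQ_\eta$.

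If $\|a\|\to\infty$, then (9) and $\|v+\eta a\|\ge1$ show that the last coordinate diverges in probability. The vague limit is zero, so $\liminf H^2(Q_\eta,TQ_\eta)\ge\delta$.

If $a$ converges, then $T$ tends to the orthogonal reflection along $v$, which exchanges the first two coordinates up to sign. By (9), the limit is $\delta\,\mathrm{law}(s,b(s)+s_2z)$ for some function $b$. The affinity of two normal laws with variances $s_1^2$ and $s_2^2$ is at most
$$\{2|s_1s_2|/(s_1^2+s_2^2)\}^{1/2}=|\sin2\varphi|^{1/2},$$
where the polar angle $\varphi$ of $(s_1,s_2)$ is uniform. The mean of this quantity is at most $\sqrt{2/\pi}$.

In both cases, $\liminf H^2(Q_\eta,TQ_\eta)\ge2\delta(1-\sqrt{2/\pi})>0.4\,\delta$. So $H^2(Q_\eta,\mathscr E)\ge\delta/10$ for all small $\eta$. ∎

## C Upper bounds

In this appendix, $\mathscr P$ is either $\mathscr E$ or $\mathscr E(J)$, and we normalize $\operatorname{tr}\Sigma=p$. Both theorems rest on the following proposition, which is proved in C.3.

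**Proposition 1.** *There is an absolute constant $n_0$ with the following property. Suppose that $Q$ has a density and $n_0\le n<N(Q,\mathscr P)$. Then, after an invertible linear change of coordinates:*

*(a) The law of $u$ under $Q$ is within Hellinger distance $C/\sqrt n$ of the uniform law.*

*(b) For each $k\le n$, there is a finite mixture $M_k$ of laws $P^k$ such that $H^2(Q^k,M_k)\le Ck/n$. Each $P$ in the mixture lies in $\mathscr P$, has a density, and satisfies*
$$\|\Sigma-I\|^2\le Cp/n.\tag{10}$$

### C.1 Proof of Theorem 2

Let $n<N(Q,\mathscr E)$ exceed a large absolute constant, and use the coordinates of Proposition 1.

Let $\bar Q$ be the spherical law with the same distribution of $y$ as $Q$. There is a set $F$ with $Q(F)-\bar Q(F)\ge d$. Subtract from $1_F(u,y)$ its average over $u$. The resulting function is bounded by one and has $Q$-mean at least $d$.

Convolve this function in $y$ with $N(0,\ell^{-2})$, where $\ell=4L/d$. By Assumption 1, its $Q$-mean changes by at most $d/2$. Then smooth it in $u$ with a narrow rotation-invariant kernel. We obtain a function $f$ as in Section 2.2 with $\mathbf E_Qf\ge d/3$. Put
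$$b=\ell/\sqrt p\qquad\text{and}\qquad\lambda=1+\ell/p .$$

Let $Q'$ have uniform direction and the same conditional law of $y$ given $u$ as $Q$. Then $H(Q,Q')\lesssim n^{-1/2}$. Choose $m=\lfloor cn\rfloor$, with $c$ small enough that $\mathrm{TV}((Q')^{2m},M_{2m})\le0.01$.

By Lemma C.1, the event $U_m\le C\lambda(m^{-1/2}+b/m)$ has probability at least $0.99$ under $M_{2m}$. It therefore has probability at least $0.98$ under $(Q')^{2m}$, and so it meets the event in Lemma C.2. It follows that
$$d\lesssim\lambda\Big(\frac1{\sqrt n}+\frac L{dn\sqrt p}\Big).$$
Hence $n\lesssim\lambda^2(1+L/\sqrt p)/d^2$, which proves the theorem. ∎

**Lemma C.1.** *If $P$ is elliptical, has a density and satisfies (10), then for $m\le n$,*
$$\mathbf E_P|U_m|\lesssim\lambda(m^{-1/2}+b/m).$$

*Proof.* Write $x=\xi\Sigma^{1/2}\theta$ and $x'=\xi'\Sigma^{1/2}\theta'$, and decompose
$$\theta'=t\theta+\sqrt{1-t^2}\,\vartheta .$$
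Here $(\theta,\vartheta)$ is a uniform orthonormal frame. The variable $t$ is symmetric, is independent of the frame, and satisfies $\|t\|_{L^4}\lesssim p^{-1/2}$. The triple $(u,v,y)$ is a function of $(\theta,\vartheta,\xi)$.

Put $A=\Sigma-I$, and let $\gamma$ be the maximum of $|w^\top Aw|$ over unit vectors $w$ in the plane of the frame. Then
$$\gamma^2\le(\theta^\top A\theta)^2+(\vartheta^\top A\vartheta)^2+2(\theta^\top A\vartheta)^2 .$$
We have $\operatorname{tr}A=0$ and $\mathbf E(\theta^\top A\vartheta)^2\le\|A\|^2/\{p(p-1)\}$. So (4) and (10) give
$$\|\gamma\|_{L^2}\lesssim(np)^{-1/2}.\tag{11}$$

Let $a=\|\Sigma^{1/2}\theta\|$ and $a'=\|\Sigma^{1/2}\theta'\|$. On the event $\gamma\le1/2$, define $\beta$ and $\nu>0$ by
$$\Sigma^{1/2}\vartheta=a(\beta u+\nu v).$$
Then $\beta=\theta^\top A\vartheta/a^2$, $\beta^2+\nu^2=\vartheta^\top\Sigma\vartheta/a^2$, and $\langle u,u'\rangle=(t+\sqrt{1-t^2}\beta)a/a'$. Consequently,
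$$\beta=O(\gamma),\qquad\nu=1+O(\gamma),\qquad\langle u,u'\rangle=t+\beta+O(\gamma|t|+\gamma^2).$$
On the event $\gamma>1/2$, set $\beta=\nu=0$, so that these three relations still hold. We obtain $h=h_1-h_2+h_3$, where
$$h_1=\nu\Delta-\beta\,\partial_y\Psi,\qquad h_2=t\,\partial_y\Psi,\qquad|h_3|\lesssim\gamma+\ell\gamma|t|+\ell\gamma^2 .$$
By (11), $\mathbf E|h_3|\lesssim\lambda/\sqrt n$.

*The term $h_1$.* Rotate $(\theta,\vartheta)$ in its plane at unit speed, holding $\xi$ fixed. This preserves $\gamma$ and the law of the frame. When $\gamma\le1/2$, the frame $(u,v)$ rotates at speed $\nu$ and $y$ moves at speed $\beta$. By the definition of $\Psi$, its derivative along this motion is
$$-\nu\Delta+\beta\,\partial_y\Psi=-h_1 .$$
Integrating over a full turn gives $\mathbf Eh_1=0$. Also $\|h_1\|_{L^2}\lesssim1+b/\sqrt n$. By (6), this term contributes $O(m^{-1/2}+b/m)$.

*The term $h_2$.* We have $\|h_2\|_{L^2}\lesssim b$ and $\mathbf E(h_2|x)=0$. To bound $\mathbf E(h_2|x')$, rotate the frame through the angle $-\arcsin t$. The new frame has second vector $\theta'$ and is still independent of $t$. Let $G$ be the value of $\partial_y\Psi$ computed from the new frame and the same $\xi$. Then $\mathbf E(tG|x')=0$.

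When $\gamma\le1/2$, the derivative of $\partial_y\Psi$ along the rotation is $-\nu\,\partial_y\Delta+\beta\,\partial_y^2\Psi=O(\ell+\ell^2\gamma)$. When $\gamma>1/2$, we use $|\partial_y\Psi-G|\le2\pi\ell$. Thus
$$|h_2-tG|\lesssim t^2(\ell+\ell^2\gamma)+\ell|t|\gamma .$$
Since $t$ and $\gamma$ are independent, (11) gives $\|\mathbf E(h_2|x')\|_{L^2}\lesssim\lambda(1+b/\sqrt n)$. Now apply (6). ∎

**Lemma C.2.** *Under $(Q')^{2m}$, with probability at least $1/40$,*
$$U_m\ge d/3-C(m^{-1/2}+b/m).$$

*Proof.* Given $x$, the vector $v$ is uniform among unit vectors orthogonal to $u$. The variable $\langle u,u'\rangle$ is symmetric and independent of $(x,v)$. In particular, $u_\omega$ is uniform and independent of $x$, so $\mathbf E(\Delta|x)=f(u,y)$. We also have $\mathbf E_{Q'}f\ge d/3-Cn^{-1/2}$. By (6), the average of $\Delta$ is at least $d/3-Cm^{-1/2}$ with probability at least $0.995$.

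The rest of $U_m$ is $m^{-1}\sum_{j>m}Y_j$, where $Y_j$ is the average over $i\le m$ of the second term of $h(x_i,x_j)$. Given the first $m$ observations, the $Y_j$ are i.i.d. and centered. Moreover,
$$|Y_j|\le\pi bW_j,\qquad W_j=\frac1m\sum_{i\le m}\sqrt p\,|\langle u_i,u_j\rangle| .$$
Since $\mathbf EW_j\le1$ and $\operatorname{var}W_j\le1/m$, we have $\mathbf E(W_j-2)_+\le1/m$.

Clip each $Y_j$ at $\pm2\pi b$ and recenter it conditionally on the first $m$ observations. This changes $\sum_jY_j$ by at most $2\pi b$ in $L^1$. Lemma D.2 and Markov's inequality give $\sum_jY_j\ge-Cb$ with probability at least $1/28-0.005$. Finally, $1/28-0.01>1/40$. ∎

### C.2 Proof of Theorem 4

The lower bound follows from $\mathrm{TV}(P^n,Q^n)\le\sqrt n\,H(P,Q)$.

For the upper bound, let $n_0\le n<N(Q,\mathscr E(J))$ and apply Proposition 1 with $k=2$. For each $P$ in the mixture, $y=\log\xi+\log a$ with $a=\|\Sigma^{1/2}\theta\|$. Replacing $y$ by $\log\xi$ changes the law of $(u,u',y)$, in squared Hellinger distance, by at most
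$$\mathbf E\min\{2,\ J(\log a)^2/4\}\lesssim(1+J)\,\mathbf E(a^2-1)^2\lesssim\frac{1+J}{np}.$$
After this replacement, $(u,y)$ and $(u',y)$ have the same law.

By convexity and Proposition 1(b), the laws of $(u,y)$ and $(u',y)$ under $Q^2$ are therefore within squared Hellinger distance $C(1+J/p)/n$. The first of these laws is $Q$. The second is the product of its two marginals.

At a further cost of $C/n$, replace the direction marginal by the uniform law and the $y$-marginal by that of $M_2$. The latter is a mixture of translates of laws with Fisher information at most $J$, so it obeys the same bound. The resulting law lies in $\mathscr E(J)$. Hence $H^2(Q,\mathscr E(J))\lesssim(1+J/p)/n$. ∎

### C.3 Proof of Proposition 1

For an elliptical law with a density, put $S=p\,\mathbf Euu^\top$. For two such matrices, define
$$D(S,S')=\frac{\|S-S'\|^2}{\|S\|^2+\|S'\|^2}\le1 .$$

*Step 1: a least favorable mixture.* By Lemma C.3, there are finitely many $P_j\in\mathscr P$ with densities such that some mixture $M=\sum_j\pi_jP_j^n$ has $\rho_0=\rho(Q^n,M)\ge1/25$. Choose the weights to maximize this affinity, and discard zero weights. The first-order condition is
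$$\int\sqrt{dQ^n/dM}\;dP_j^n=\rho_0\qquad\text{for every }j,$$
where $dQ^n/dM$ denotes the ratio of Lebesgue densities.

For a set $B$ of indices, let $M_B$ be the mixture conditioned on $B$. Since $M\ge\pi(B)M_B$, we get
$$\rho_0=\int\sqrt{dQ^n/dM}\;dM_B\le\pi(B)^{-1/2}\rho(Q^n,M_B).\tag{12}$$
Suppose that a test on $k\le n$ observations separates $Q$ from all $P_j$, $j\in B$, with errors at most $1/4$. A majority vote over $\lfloor n/k\rfloor$ blocks has errors at most $e^{-\lfloor n/k\rfloor/8}$. Thus $\rho(Q^n,M_B)\le2e^{-\lfloor n/k\rfloor/16}$, and (12) gives
$$\pi(B)\le Ce^{-n/(8k)}.\tag{13}$$
The first-order condition passes to products. So (13) also holds for $\pi\otimes\pi$, when $B$ is a set of pairs and the test uses two samples of size $k$.

*Step 2: a first normalization.* By Lemma D.1(iii), choose coordinates in which $\mathbf E_\pi S=I$. Apply Lemma C.4 and the pair version of (13) with $k=\lceil C_1/t\rceil$. This gives
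$$(\pi\otimes\pi)\{D(S,S')\ge t\}\le Ce^{-cnt},\qquad0<t\le1,$$
the bound being trivial if $k>n$. Hence there is an $S_0$ with $\mathbf E_\pi D(S,S_0)\lesssim1/n$.

Let $F=\{\|S\|\le2\|S_0\|\}$. Since $D(S,S_0)\ge1/5$ off $F$, we have
$$\pi(F^c)\lesssim1/n\qquad\text{and}\qquad\mathbf E_\pi\big(\|S-S_0\|^21_F\big)\lesssim\|S_0\|^2/n .$$
The matrix $\bar S=\mathbf E_\pi(S1_F)$ satisfies $0\preceq\bar S\preceq I$. Therefore
$$\|I-\bar S\|^2\le\operatorname{tr}(I-\bar S)=p\,\pi(F^c)\lesssim p/n .$$
Also $\|\bar S-S_0\|\lesssim\|S_0\|/\sqrt n$. For $n\ge n_0$, it follows that $\|S_0\|\le2\sqrt p$, and then that $\mathbf E_\pi(\|S-I\|^21_F)\lesssim p/n$.

By Markov's inequality and Lemma C.5, (10) holds on a set $B$ with $\pi(B)\ge1/2$. By (12), $\rho(Q^n,M_B)\ge c$. Lemma D.1(ii) now gives statement (b) in the present coordinates.

*Step 3: the direction.* Let $\chi^2\sim\chi_p^2$ be independent of the data, and let $G$ be the law of $\chi u$ under $Q$. Under a law satisfying (10), we have $a\chi u\sim N(0,\Sigma)$, where $a=\|\Sigma^{1/2}\theta\|$. For fixed $a$, the squared Hellinger distance between the laws of $\chi$ and $a\chi$ is
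$$2-2\Big(\frac{2a}{1+a^2}\Big)^{p/2}\le p(a^2-1)^2 .$$
By (4) and (10), its expectation is $O(1/n)$.

Statement (b) with $k=2$ thus places $G^2$ within Hellinger distance $C/\sqrt n$ of a mixture of laws $N(0,\Sigma)^2$. This mixture is invariant under the rotation in Lemma D.3. So $H(G,N(0,\Sigma_*))\lesssim n^{-1/2}$ for some $\Sigma_*$. Since $G$ has a density, $\Sigma_*$ is nonsingular for $n\ge n_0$. Applying $\Sigma_*^{-1/2}$ gives (a).

*Step 4: statement (b) in the new coordinates.* The weights $\pi$ and the bounds (12) and (13) are unchanged. Apply the test of Lemma C.4 with $k=\lfloor c_2n\rfloor$, using simulated uniform directions as the second sample. If $c_2$ is small, then (a) shows that its event has probability at most $2/9$ under $Q$.

Decreasing $c_2$ if necessary, (13) gives $\pi\{D(S,I)\ge C_1/k\}\le1/2$. Since $\|S\|^2=p+\|S-I\|^2$, the remaining laws satisfy $\|S-I\|^2\lesssim p/n$ for $n\ge n_0$. They satisfy (10) by Lemma C.5, and (b) follows as at the end of Step 2. ∎

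**Lemma C.3.** *If $Q$ has a density and $n<N(Q,\mathscr P)$, then $\rho(Q^n,M)\ge1/25$ for some finite mixture $M$ of laws $P^n$, where each $P\in\mathscr P$ has a density.*

*Proof.* Otherwise, Lemma D.1(i) gives a test $\phi$ with power at least $0.95$ and with level $0.05$ on the members of $\mathscr P$ that have densities. Let $T=I+\eta Z$, where the entries of $Z$ and the variables $z_1,\dots,z_n$ are i.i.d. standard normal. Define
$$\phi'(x_1,\dots,x_n)=\mathbf E\,\phi(e^{\eta z_1}Tx_1,\dots,e^{\eta z_n}Tx_n)$$
if the $x_i$ are nonzero and have rank $\min(n,p)$, and put $\phi'=0$ otherwise. Since $Q$ has a density, the power of $\phi'$ exceeds $0.9$ for small $\eta$.

If $\Sigma$ is nonsingular and $\xi>0$, then, given $T$, the perturbed sample is i.i.d. from a member of $\mathscr P$ with a density. So the level is at most $0.05$. An atom of $\xi$ at zero only lowers the rejection probability.

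If $\Sigma$ has rank below $\min(n,p)$, then $\phi'=0$ almost surely. In the remaining singular case, the sample is almost surely linearly independent when $\xi>0$. At such samples $(Tx_1,\dots,Tx_n)$ has a nondegenerate normal density, so $\phi'$ is continuous there. The level bound therefore passes to the limit from $\Sigma+tI$ as $t\downarrow0$. Thus $N(Q,\mathscr P)\le n$, a contradiction. ∎

The next test is a self-normalized spatial-sign version of the statistic of Li and Chen (2012).

**Lemma C.4.** *There is an absolute constant $C_1\ge2$ and, for each $k\ge2$, an event depending on two independent samples of $k$ directions, with the following properties. Its probability is at most $1/9$ if the samples have a common law. Its probability is at least $8/9$ if they come from elliptical laws with densities and $D(S,S')\ge C_1/k$.*

*Proof.* Put $Z_i=p(u_iu_i^\top-u_i'u_i'^\top)$ and
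$$T=\sum_{i<j}\langle Z_i,Z_j\rangle,\qquad V=\sum_{i<j}\langle Z_i,Z_j\rangle^2 .$$
Use the event $T>3\sqrt V$. Under a common law, the $Z_i$ are symmetric. Attaching random signs and applying Chebyshev's inequality gives the bound $1/9$.

In the elliptical case, let $\mu=S-S'$ and $\kappa^2=\mathbf E\langle Z_1,Z_2\rangle^2$. The number $\kappa$ is the Hilbert–Schmidt norm of $\mathbf E(Z_1\otimes Z_1)$, so $\mathbf E\langle Z_1,\mu\rangle^2\le\kappa\|\mu\|^2$. Therefore
$$\mathbf ET=\binom k2\|\mu\|^2,\qquad\operatorname{var}T\le k^2\kappa^2+k^3\kappa\|\mu\|^2,\qquad\mathbf EV\le k^2\kappa^2 .$$
The event thus has probability at least $8/9$ once $k\|\mu\|^2\ge C\kappa$.

Finally, $\mathbf E(Z_1\otimes Z_1)$ is at most twice the sum of the second-moment operators of $pu_1u_1^\top$ and $pu_1'u_1'^\top$. Lemma C.5 then gives
$$\kappa\lesssim\|\Sigma\|^2+\|\Sigma'\|^2\le9(\|S\|^2+\|S'\|^2).\qquad∎$$

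**Lemma C.5.** *For an elliptical law with a density and $\operatorname{tr}\Sigma=p$,*
$$\|\Sigma-I\|\le3\|S-I\|\qquad\text{and}\qquad p^4\,\mathbf E\langle u_1,u_2\rangle^4\lesssim\|\Sigma\|^4,$$
*where $u_1,u_2$ are independent directions.*

*Proof.* We may take $\Sigma=\operatorname{diag}(\lambda_j)$ and $u=g/\|g\|$ with $g\sim N(0,\Sigma)$. Put $\Lambda(t)=\prod_j(1+2t\lambda_j)^{-1/2}\ge e^{-tp}$. The matrix $S$ is diagonal. The identity $\|g\|^{-2}=\int_0^\infty e^{-t\|g\|^2}dt$, used as in Dürre, Tyler and Vogel (2016), gives for $j\ne l$
$$S_{jj}-S_{ll}=p(\lambda_j-\lambda_l)\int_0^\infty\frac{\Lambda(t)\,dt}{(1+2t\lambda_j)(1+2t\lambda_l)} .$$
The integrand is at least $e^{-3tp}$, so $|S_{jj}-S_{ll}|\ge|\lambda_j-\lambda_l|/3$. Squaring and summing proves the first claim.

The second claim is trivial if $\max_j\lambda_j>p/10$. Otherwise, concavity of the logarithm gives $\Lambda(t)\le(1+tp/5)^{-5}$. Hence
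$$m_{jl}:=\mathbf E\frac{g_j^2g_l^2}{\|g\|^4}\le3\lambda_j\lambda_l\int_0^\infty t\Lambda(t)\,dt\lesssim\frac{\lambda_j\lambda_l}{p^2}.$$
By sign symmetry, $\mathbf E\langle u_1,u_2\rangle^4\le3\sum_{j,l}m_{jl}^2$. ∎

## D Background results

No novelty is claimed for the results in this appendix.

**Lemma D.1.**

*(i) (Kraft and Le Cam; see Le Cam, 1986, Chapter 16.) For testing a dominated family against a single law, the infimum of the sum of the two worst-case errors is one minus the total variation distance from that law to the finite mixtures of the family.*

*(ii) (Le Cam, 1986, Chapter 16.) For a finite family of laws $P$, let $\rho_k$ be the largest affinity between $Q^k$ and a mixture of the $P^k$. Then $\rho_{k+l}\le\rho_k\rho_l$. In particular, $\rho_n\le\rho_k^{\lfloor n/k\rfloor}$.*

*(iii) (Tyler's scatter functional; Dümbgen and Tyler, 2005.) Every law on $\mathbb R^p$ with a density has an invertible linear image for which $p\,\mathbf Euu^\top=I$.*

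*(iv) (Carbery and Wright, 2001.) A polynomial $Y$ of degree at most two in a log-concave random vector satisfies $\|Y\|_{L^4}\le C\|Y\|_{L^2}$.*

**Lemma D.2.** *If $Y_j$ are independent and $|Y_j|\le b$, then $Z=\sum_j(Y_j-\mathbf EY_j)$ satisfies $\mathbf P(Z\ge-2b)\ge1/28$.*

*Proof.* Let $\sigma^2=\operatorname{var}Z$. If $\sigma\le b$, use Chebyshev's inequality. Otherwise $\mathbf EZ^4\le3\sigma^4+4b^2\sigma^2\le7\sigma^4$, and Hölder's inequality gives
$$\sigma/\sqrt7\le\mathbf E|Z|=2\,\mathbf EZ_+\le2\sigma\,\mathbf P(Z>0)^{1/2}.\qquad∎$$

The next lemma is the classical counterpart of the results of Yaghubi Rad et al. (2026) and Briët et al. (2026). We include a proof of the form we use.

**Lemma D.3.** *Let $O(x,x')=(x+x',x'-x)/\sqrt2$. Every law $G$ on $\mathbb R^p$ satisfies $H(G,\mathscr N)\le17\,H(G^2,OG^2)$.*

*Proof.* Put $\eta=H(G^2,OG^2)$. We may assume $\eta<1/12$. For $t>0$, let $G_t=G*N(0,tI)$ and $h_t=H(G_t,\mathscr N)$. Then $H(G_t^2,OG_t^2)\le\eta$. The function $h_t$ is continuous and tends to zero as $t\to\infty$.

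The one-dimensional projections of $G_t$ are uniformly tight and have uniformly bounded densities. Its affinity with $N(0,\Sigma)$ therefore vanishes as an eigenvalue of $\Sigma$ tends to zero or infinity. So a nearest normal law exists and is nonsingular. Change coordinates to make it standard.

Write the square root of the likelihood ratio as $a+\psi$, where $a=1-h_t^2/2$. By optimality, $\psi$ is orthogonal to the Hermite polynomials of degrees $0$ and $2$. Its norm is $b=\sqrt{1-a^2}$.

For a unit vector $\psi_k$ in the Hermite space of degree $k\ne0,2$, the function $\psi_k(x)+\psi_k(x')$ has squared norm $2$. Its inner product with its rotation by $O$ is $(3+(-1)^k)2^{-k/2}\le\sqrt2$. Since $O$ preserves degree, expanding $(a+\psi)\otimes(a+\psi)$ gives
$$\eta\ge ab-2b^2 .$$
If $h_t\le1/4$, the right side is at least $h_t/3$. Hence $h_t$ never equals $1/4$, and continuity gives $h_t\le3\eta$ for all $t>0$.

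As $t\to0$, tightness keeps the covariance matrices of the nearest normal laws bounded. Pass to a convergent subsequence and use lower semicontinuity. ∎

**Proof of (1).** Let a compact group of linear maps act on the sample space. Suppose that $Q$ has density $q$ and lies at Hellinger distance at least $h$ from every invariant law. Let $\bar\psi$ be the group average of $\psi=\sqrt q$. Put $E=\psi/\bar\psi$, with $E=0$ where $\bar\psi\in\{0,\infty\}$.

The variable $E$ has mean at most one under every invariant law. Also, $\|\bar\psi\|_{L^2}$ is the affinity between $Q$ and the invariant density $\bar\psi^2/\|\bar\psi\|_{L^2}^2$. Hence
$$\mathbf E_Q(1/E)=\|\bar\psi\|_{L^2}^2\le e^{-h^2}.$$
By Markov's inequality, rejecting when $\prod_{i\le n}E(x_i)\ge20$ gives level $0.05$ and type II error at most $20e^{-nh^2}$.

For $\mathscr E_\Sigma$, use the orthogonal group of $\Sigma^{-1}$. For $\mathscr N$, use pairs of observations and the group generated by $O$, for which Lemma D.3 allows $h=H(Q,\mathscr N)/34$. ∎
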